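\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Tuning Shape-Constrained Gaussian Processes for Multi-Dimensional Human Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shape-constrained Gaussian processes (GPs) are used to learn users' costs from ratings, with hyperparameters fitted to the same ratings. This paper determines how much fitting is needed for optimal worst-case mean-square error. The cost has $d$ inputs and is rated, with Gaussian noise, on a grid of $n$ points. The learner reports the posterior mean of one of $K$ priors, selected from the data by any rule. The priors are arbitrary log-concave laws on functions of the required shape, which covers constrained GPs with any kernel. For bounded Lipschitz convex costs, in every dimension, posteriors computed with the true noise variance can attain the minimax rate if and only if $\log K$ is at least of order $n^{d/(d+4)}$. This many bits suffice to write down the cost itself to minimax accuracy. With polynomially fewer bits, the error is polynomially larger. We also find the full trade-off between error, $K$, and understatement of the noise variance: up to constants for scalar convex costs, and up to logarithms for bounded monotone costs in every dimension $d\ge2$. Finally, for convex costs with $d\ge30$, a single log-concave prior on convex functions has a polynomially better rate than every untuned, unconstrained GP.
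\end{abstract}

\section{Introduction}

A controller that operates devices on behalf of people has to learn what those people want. Ospina, Simonetto, and Dall'Anese \cite{osd} learn each user's cost from occasional noisy ratings and pass the estimate to an online primal-dual method. Their estimate is the posterior mean of a Gaussian process (GP) conditioned to be convex \cite{wb}. They propose to fit the kernel by maximum likelihood and the curvature bounds by cross-validation. Their regret bound takes the learning error as given, and they defer costs with several inputs to future work.

We ask how small the learning error of such a scheme can be. An answer for one fixed prior would not settle this, because the prior is chosen after the data are seen. An answer for one input would not settle it either, since convex functions behave differently in higher dimension. We therefore allow any number $d$ of inputs, any $K$ log-concave priors, and any rule for choosing among them. Up to a constant, $\log K$ is the number of bits in the hyperparameters. All results concern $n$ ratings on a grid and the worst-case mean-square error over bounded costs, which are also Lipschitz in the convex case.

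\emph{Contributions}. C1) We prove a lower bound that holds simultaneously for all $K$ posteriors, and hence for every tuning rule. It applies to each posterior that gives the required shape probability at least $3/4$ (Theorem~\ref{th:lower}). C2) For priors supported on convex functions and used with the true noise variance, we show that $\log K\asymp n^{d/(d+4)}$ is the threshold for the minimax rate, for every $d$. At this threshold, point masses already attain that rate. C3) For priors supported on the shape, we determine the optimal error as a function of $n$, $K$, and the noise variance assumed by the learner. We do so for scalar convex costs and, up to logarithms, for monotone costs with $d\ge2$ (Theorem~\ref{th:sharp} contains C2 and C3). C4) For convex costs with $d\ge30$, we construct one log-concave prior on convex functions that beats all affine estimators (Theorem~\ref{th:plain}).

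\emph{Prior works}. Constrained GPs are constructed in \cite{wb,rv,mb,jensen} and surveyed in \cite{survey}. Sufficient conditions for their convergence appear in \cite{liu}. The work closest to ours is \cite{zhou}. It shows that certain truncated normal priors move mass away from flat functions, and proposes one scale hyperparameter per coefficient as a remedy. Our results show that many hyperparameters are indeed needed. Lower bounds for unconstrained Gaussian priors are proved in \cite{castillo,aw}. In particular, \cite{aw} limits such priors to the linear rates of \cite{dj} on Besov classes, where Laplace priors do better \cite{adh}. Those arguments do not apply once the prior is conditioned on a shape. Particular log-concave priors whose posteriors behave worse than their modes are studied in \cite{ls,csv}. Multi-dimensional least squares under shape constraints is analyzed in \cite{han,kur}. We know of no published lower bound for constrained GPs that allows arbitrary kernels, tuning, and several inputs.

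Our proofs borrow displacement convexity \cite{mccann}, the perturbation of a sphere on small caps \cite{dudley,bron}, the frequency separation behind curvelets \cite{cd}, adaptive dyadic partitions \cite{bs}, and the Wills functional \cite{vitale}.

Section II states the problem, Section III describes the learners, Section IV gives the results and proofs, and Section V concludes.\footnote{\textit{Notation:} Positive constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $d$ and may change from line to line. $|x|$ is the Euclidean norm and $\Ball(x,\varrho)$ is a Euclidean ball. $\KL$ is relative entropy.}

\section{Problem Statement}

Let $N\ge2$ be a power of two, $\cG=\{1/N,\dots,1\}^d$, and $n=N^d$. A user rates each setpoint once:
\begin{equation}
z(x)=U(x)+\xi(x),\qquad x\in\cG,
\end{equation}
where the $\xi(x)$ are independent standard normal variables. We identify functions with their restrictions to $\cG$ and put
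\[
\ip fg=\frac1n\sum_x f(x)g(x),\qquad \|f\|^2=\ip ff,\qquad \|f\|_\circ=\min_{y\in\R}\|f-y\|.
\]
The \emph{measure} of a set is the fraction of $\cG$ that it contains. Errors are measured by $\|\cdot\|_\circ$, since additive constants do not affect decisions. Our upper bounds hold for $\|\cdot\|$ as well.

Let $\cC_1$ be the cone of functions on $[0,1]^d$ that are nondecreasing in each coordinate, and let $\cC_2$ be the cone of convex functions. The index $r\in\{1,2\}$ denotes the shape.

\begin{assumption}\label{as:cost}
The cost belongs to the class $\cU_r$ of functions in $\cC_r$ that satisfy $|U|\le1$ and, if $r=2$, are $1$-Lipschitz. If $r=1$, then $d\ge2$.
\end{assumption}

Every estimator has worst-case risk at least $cn^{-1/d}$ on $\cU_1$ \cite{han}. On $\cU_2$ the bound is $cn^{-4/(d+4)}$, because $\cU_2$ contains a translate of a $C^2$ ball (see, e.g., \cite{kur}). These bounds persist for $\|\cdot\|_\circ^2$, since the average of $U$ can be estimated with risk $1/n$. We also use the theorem of \cite{bron} that $\cU_2$ has a uniform $\varepsilon$-net of size at most $\exp(C\varepsilon^{-d/2})$.

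\textbf{\emph{Example}} \emph{(Demand response)}. After the ratings are collected, the network offers at each time two setpoints $x,x'$ and an incentive $\pi$. The device chooses a duty cycle $\lambda\in[0,1]$ and incurs the cost $(1-\lambda)U(x)+\lambda(U(x')-\pi)$. Let $x,x'$ be uniform on $\cG$ and $\pi$ uniform on $[-2,2]$, all independent. Suppose the device optimizes a surrogate $\hat U$ with $|\hat U|\le1$. It errs when $\pi$ lies between $U(x')-U(x)$ and $\hat U(x')-\hat U(x)$. Integrating over $\pi$ gives one eighth of the squared difference of these two numbers. The expected dynamic regret over $T$ steps is therefore exactly $\frac T4\E\|\hat U-U\|_\circ^2$. \hfill$\Box$

\section{Tuned Shape-Constrained GPs}

A \emph{model} is a prior $\Pi_k$ on $\R^{\cG}$ together with a working noise variance $s_k^2$. Its posterior is
\begin{equation}
P_{k,z}(df)\propto\exp\Big(-\frac{n}{2s_k^2}\|z-f\|^2\Big)\Pi_k(df),
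\end{equation}
with mean $m_k(z)$. A \emph{tuned learner} fixes $K$ models, selects $\hat k$ by any possibly randomized function of $z$, and reports $\hat U=m_{\hat k}(z)$. The models may depend on $n$.

\begin{assumption}\label{as:prior}
Each $\Pi_k$ is log-concave, possibly on a proper affine subspace. For some $s\in(0,1]$, all $s_k\ge s$. We write $\nu=n/s^2$.
\end{assumption}

The case $s=1$ covers learners that do not understate the noise. Log-concavity is preserved by conditioning on convex sets and by taking marginals. Thus Assumption~\ref{as:prior} covers GPs with any mean and kernel, constrained either everywhere \cite{mb} or through derivatives at virtual points \cite{wb,osd}. Virtual points enforce the shape only approximately. We therefore say that a posterior \emph{respects the shape} if it gives $\cC_r$ probability at least $3/4$.

The best achievable risk is
\[
\cR_r(n,s,K)=\inf\ \sup_{U\in\cU_r}\E\|\hat U-U\|_\circ^2,
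\]
where the infimum is over tuned learners that satisfy Assumption~\ref{as:prior} and whose priors are supported on $\cC_r$.

\section{Performance Analysis}

\subsection{A Lower Bound for Every Tuning Rule}

\begin{theorem}\label{th:lower}
There are constants $c,C$ with the following property. Let Assumptions~\ref{as:cost} and~\ref{as:prior} hold, and let $b\ge1+\log K$. Define
\begin{equation}
\rho_1=\big(\nu\,b^{1/(d-1)}\big)^{-1/(d+1)},\qquad
\rho_2=\big(\nu^3\,b^{1/d}\big)^{-4/(3d+13)}.
\end{equation}
If $r=1$, suppose that $\rho_1\ge Cn^{-1/d}$. If $r=2$, suppose that
\begin{equation}\label{eq:range}
b\le c\,\nu^{d/(d+4)}\qquad\text{and}\qquad b^{d+3}n^{3d+13}\ge C\nu^{4d}.
\end{equation}
Then there is a smooth $U\in\cU_r$ such that, with probability at least $1-e^{-b}$, every model $k$ whose posterior respects the shape satisfies
\[
\|m_k(z)-U\|_\circ^2\ge c\rho_r .
\]
\end{theorem}

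The conclusion holds for all models at once, so it applies even to a selector that knows $U$. For $s=1$, the second condition in \eqref{eq:range} reads $b^{d+3}\ge Cn^{d-13}$. It is automatic when $d\le12$ and $n$ is large.

\subsection{Matching Upper Bounds}

\begin{theorem}\label{th:sharp}
Let $0<s\le1$ and $b=1+\log K$.

(a) For convex costs with $d=1$,
\[
\cR_2(n,s,K)\asymp n^{-4/5}+(s^2/n)^{3/4}\,b^{-1/4}.
\]

(b) For monotone costs with $d\ge2$, up to a factor $C\log^2 n$,
\[
\cR_1(n,s,K)\quad\text{equals}\quad n^{-1/d}+(s^2/n)^{1/(d+1)}\,b^{-1/(d^2-1)}.
\]

(c) For convex costs with any $d\ge1$, if $\log K\ge Cn^{d/(d+4)}$ then $\cR_2(n,1,K)\lesssim n^{-4/(d+4)}$. Conversely, for each $A>0$ there is $c_{A,d}>0$ such that $\cR_2(n,1,K)\le An^{-4/(d+4)}$ implies $b\ge c_{A,d}\,n^{d/(d+4)}$.
\end{theorem}

The upper bounds use conditioned GPs in (a) and (b), and point masses in (c). All are supported on $\cU_r$. So Theorem~\ref{th:sharp} also describes the best regret per step in the Example, among learners whose priors are bounded by one. We note three consequences.

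\noindent$\bullet$ \emph{Few hyperparameters:} Let $s=1$, and tune a fixed number of hyperparameters to $O(\log n)$ bits each. Up to logarithms, the convex risk is at least $n^{-12/(3d+13)}$ for $d\le13$. For $d>13$, taking $b=Cn^{(d-13)/(d+3)}$ gives $n^{-4(d-1)/(d(d+3))}$. Both are polynomially larger than $n^{-4/(d+4)}$. The best monotone risk is $n^{-1/(d+1)}$, which is the rate of an ordinary histogram.

\noindent$\bullet$ \emph{Hierarchical priors:} Place any hyperprior on the $K$ models. A posterior draw first selects a model at random. By Jensen's inequality, its risk is at least that of the selected posterior mean. The lower bounds on $\cR_r$ therefore apply to draws from the hierarchical posterior.

\noindent$\bullet$ \emph{Understated noise:} A smaller working variance can replace tuning. With $K=1$, the minimax rate is attainable in (a) exactly when $s^2\lesssim n^{-1/15}$. In (b) the threshold is $s^2\approx n^{-1/d}$, up to logarithms.

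\subsection{Comparison with Unconstrained GPs}

The posterior mean of a fixed unconstrained GP is affine in $z$. For monotone costs, Theorem~\ref{th:sharp} shows that one constrained prior with $s=1$ cannot improve on the rate of affine estimators. For convex costs in high dimension it can.

\begin{theorem}\label{th:plain}
Let $d\ge5$ and let $n$ be large. Every affine estimator has worst-case risk at least $cn^{-3/(d+3)}$ on $\cU_2$, whereas
\[
\cR_2(n,1,1)\lesssim n^{-4(d-4)/(d(d+8))}\sqrt{\log n}.
\]
The second rate is polynomially smaller when $d\ge30$.
\end{theorem}

\begin{remark}
For convex costs with $d\ge2$ the threshold on $K$ is sharp, but we do not determine the exact risk below it. The prior in Theorem~\ref{th:plain} is log-concave, but is not constructed as a conditioned GP. No claim is made about computational cost. The hard costs in Theorem~\ref{th:lower} have flat regions and sharp bends, so the theorem does not cover classes with uniformly bounded curvature. It concerns values rather than gradients, and it does not restrict posterior modes or projected posteriors \cite{ld}.
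\end{remark}

\subsection{Proofs of the Results}

The idea behind Theorem~\ref{th:lower} is as follows. Where the cost is flat, an accurate posterior that respects the shape can hardly fluctuate. Suppose the same model is also accurate for a cost with a sharp bend there. Then a faint copy of that bend can be added to the first posterior at a small price in relative entropy. There are too many possible bends for this to happen often. We begin with two lemmas.

\begin{lemma}\label{le:transport}
Let $P_0,P_1$ be the posteriors of one model at data $z_0,z_1$, with means $m_0,m_1$. Suppose that $h=z_1-z_0$ has average zero. There is a coupling $X_0\sim P_0$, $X_1\sim P_1$ such that the law $Q_t$ of $X_t=(1-t)X_0+tX_1$ satisfies, for $0\le t\le1$,
\[
\KL(Q_t\|P_0)\le\nu\big(t\,\|m_1-m_0-h\|_\circ\|h\|+t^2\|h\|^2\big).
\]
\end{lemma}

\textit{Proof.} The bound increases with $\nu$, so we may assume $s_k=s$. Take the coupling that minimizes $W^2=\E\|X_1-X_0\|^2$. Relative entropy with respect to a log-concave law is convex along the resulting path $Q_t$ \cite{mccann}, \cite[Sec.~9.4]{ags}. Adding the quadratic log-likelihood gives
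\begin{equation}\label{eq:disp}
\KL(Q_t\|P_0)\le t\,\KL(P_1\|P_0)-\tfrac\nu2t(1-t)W^2 .
\end{equation}
Exchange the two posteriors in \eqref{eq:disp}, divide by $t$, and let $t\to0$. This yields Talagrand's inequality $\KL(P_0\|P_1)\ge\nu W^2/2$. Moreover, $\log(dP_1/dP_0)(f)$ is $\nu\ip hf$ plus a constant, so
\[
\KL(P_1\|P_0)+\KL(P_0\|P_1)=\nu\ip h{m_1-m_0}.
\]
Write the centered version of $m_1-m_0$ as $h+e$. Since $W\ge\|h+e\|$,
\begin{align*}
\nu^{-1}\KL(Q_t\|P_0)&\le t\ip h{h+e}-(t-t^2/2)\|h+e\|^2\\
&\le t\|e\|\|h\|-t\|e\|^2+t^2\|h\|^2+t^2\|e\|^2 .
\end{align*}
The claim follows because $t^2\le t$. \hfill$\blacksquare$

\begin{lemma}\label{le:positive}
If a real log-concave variable $Y$ satisfies $\Pr(Y\ge0)\ge3/4$, then $\E Y\ge0$ and $\E Y^2\le82(\E Y)^2$.
\end{lemma}

\textit{Proof.} We may assume that the standard deviation $\varsigma$ is positive. Then $\Pr(Y<\E Y)\ge1/e$, and the density is at most $1/\varsigma$ \cite[Sec.~5]{lv}. The first fact gives $\E Y\ge0$. Together they give $1/4\ge1/e-\E Y/\varsigma$, so $\varsigma\le9\,\E Y$. \hfill$\blacksquare$

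\subsubsection{Proof for Theorem~\ref{th:lower}}

\emph{Step 1: Local patterns.} Put $q(x)=\sum_ix_i$ if $r=1$, and $q(x)=|x|^2$ if $r=2$. We construct two smooth perturbations of $q$ that preserve its shape. Both are supported inside $\Ball(0,R)$, where $R=9+7\sqrt d$.

The \emph{flat pattern} $g_0$ is the convolution of a smooth radial probability density on $\Ball(0,1)$ with
\[
\operatorname{median}(-\ell,-q,\ell)\quad(r=1),\qquad (49-q)_+\quad(r=2),
\]
where $\ell(x)=(7+7\sqrt d-|x|)_+$. Up to a constant, $q+g_0$ is a smoothing of $\operatorname{median}(q-\ell,0,q+\ell)$ or of $\max(q,49)$. It therefore has the required shape and is constant on $\Ball(0,6)$.

The second pattern depends on a small $w>0$. Fix a smooth cutoff $0\le\zeta\le1$, equal to one on $\Ball(0,4)$ and supported in $\Ball(0,5)$. Put $\varphi_2(y)=\sqrt{1+y^2}$ and $\varphi_1=\varphi_2'$. Let $\omega=q/\sqrt d$ if $r=1$, and $\omega=(q-1)/2$ if $r=2$. For a small constant $c'$, define
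\[
g_1=c'\zeta\,w^{r-1}\varphi_r(\omega/w).
\]
Choose a maximal $3w^{1/r}$-separated set $p_1,\dots,p_H$ in $\{\omega=0,\ |x|\le1\}$. Then $H\asymp w^{-(d-1)/r}$. Let $\Psi=\partial_1^d\Psi_0$, where $\Psi_0\neq0$ is smooth and supported in $\Ball(0,1/(4\sqrt d))$. Define the bumps $\beta_\gamma(x)=\Psi(M_\gamma(x-p_\gamma))$, where
\[
M_\gamma=w^{-1}I\quad(r=1),\qquad M_\gamma=\mathrm{diag}(w^{-1},w^{-1/2},\dots,w^{-1/2})\,O_\gamma\quad(r=2).
\]
Here $O_\gamma$ is orthogonal and maps $p_\gamma$ to the first coordinate vector. The supports lie in $\Ball(0,2)\cap\{|\omega|\le w\}$ and are more than $2w$ apart. For $\sigma\in[-1,1]^H$, the \emph{sharp pattern} is
\[
g_{1,\sigma}=g_1+w^{r-1}\sum_\gamma\sigma_\gamma\beta_\gamma .
\]
Its derivatives of order less than $r$ are $O(1)$, and those of order $r$ are $O(1/w)$.

We check that $q+g_{1,\sigma}$ has the required shape once $\Psi_0$ is scaled by a small constant. If $r=1$, then $\partial_i(q+g_1)$ is nonnegative everywhere and is $\gtrsim1/w$ on the bumps. This dominates $|\partial_i\beta_\gamma|$. If $r=2$, the function $w\varphi_2(\omega/w)$ and its gradient are bounded on $\Ball(0,5)$, and $|\varphi_2'|\le1$. Hence
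\[
\nabla^2(q+g_1)\succeq I+c'\zeta\,\varphi_2''(\omega/w)\,xx^\top/w .
\]
On the support of $\beta_\gamma$ we have $|x-p_\gamma|\le\sqrt w$, so the right side is $\succeq c(I+p_\gamma p_\gamma^\top/w)\succeq cwM_\gamma^\top M_\gamma$. This dominates $\pm w\nabla^2\beta_\gamma$.

\emph{Step 2: A random cost.} Let $L$ be small. We place $B$ disjoint \emph{blocks} $E_j=\Ball(x_j,RL)$ in the open unit cube, and choose a background $F$ and an amplitude $a$.

\noindent$\bullet$ If $r=2$, take $B\asymp L^{-d}$, $F=c_0|x|^2$, and $a=c_0L^2$.

\noindent$\bullet$ If $r=1$, take $B\asymp L^{-(d-1)}$ centers on $\{q=d/2\}$, $F=c_0\Theta((q-d/2)/L)$, and $a=c_0$. Here $\Theta$ is smooth, bounded, nondecreasing, and equal to the identity on $[-R\sqrt d,R\sqrt d]$.

On each block, and for any point $o$, the function $F$ equals $a\,q((x-o)/L)$ plus a polynomial of degree less than $r$.

Independently declare each block flat or sharp, with probability $1/2$ each. On a flat block, add $a\,g_0((x-x_j)/L)$ to $F$. On a sharp block, add $a\,g_{1,\sigma_j}((x-o_j)/L)$, where $o_j$ is uniform on $\cG\cap\Ball(x_j,L)$ and $\sigma_j$ consists of independent uniform signs. Finally, subtract the average over $\cG$. Denote all these choices by $\theta$ and the result by $U_\theta$. For a small constant $c_0$,
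\begin{equation}\label{eq:diam}
U_\theta\in\cU_r,\qquad\|U_\theta-U_{\theta'}\|\lesssim a\sqrt{BL^d}.
\end{equation}

Set $G=H$ if $r=1$, and $G=1$ if $r=2$. Choose $L$ so that $B\asymp b$, with $B/b$ at least a large constant. Choose $w$ so that
\begin{equation}\label{eq:balance}
\nu a^2L^d\,w^{2r}\sqrt{G/H}\asymp H .
\end{equation}
Explicitly, $w\asymp(\nu L^d)^{-1/(d+1)}$ for $r=1$, and $w\asymp(\nu L^{d+4})^{-4/(3d+13)}$ for $r=2$. Put $\delta=wL$.

The hypotheses make $w$ as small, and $N\delta$ as large, as any prescribed constants. For $r=2$, these are the two conditions in \eqref{eq:range}. For $r=1$, use $\delta\asymp\rho_1$ and $w\asymp(\nu\delta^d)^{-1}\le(N\delta)^{-d}$. Changing $w$ by a factor of at most two, we take $N\delta$ to be an integer. Define
\[
\eta=aw^{r-1},\qquad v=L^dw/H,\qquad\varepsilon=\varepsilon_0\eta\sqrt{BHv},
\]
where $\varepsilon_0$ is a small constant to be fixed. Substitution gives $\varepsilon^2\asymp\varepsilon_0^2\rho_r$. The constants in Steps 3--5 do not depend on the choice of $B/b$.

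\emph{Step 3: Difference operators and bumps.} With $\mathbf e_i$ the coordinate vectors, define on the lattice $N^{-1}\mathbb Z^d$
\[
\cA f(x)=\begin{cases}\sum_i[f(x+\delta\mathbf e_i)-f(x)],&r=1,\\ \sum_i[f(x+\delta\mathbf e_i)+f(x-\delta\mathbf e_i)-2f(x)],&r=2.\end{cases}
\]
This operator has norm at most $4d$ and annihilates polynomials of degree less than $r$. We apply it to costs only on the balls $\Ball(x_j,5L)$, where all points involved lie in $E_j$. There, $\cA f\ge0$ for $f\in\cC_r$, and $|\cA U_\theta|\lesssim\eta$.

For a sharp block, put $\beta_{j\gamma}(x)=\beta_\gamma((x-o_j)/L)$ and $\psi_{j\gamma}=\cA\beta_{j\gamma}$. The $\psi_{j\gamma}$ have disjoint supports, contained in $D_j=\Ball(x_j,4L)$. Since $N\delta$ is large, counting lattice points in ellipsoids shows that these supports have measure $O(v)$ and that $\|\beta_{j\gamma}\|^2\asymp v$. Also,
\[
-\ip{\cA f}f=\frac r2\sum_i\|f(\cdot+\delta\mathbf e_i)-f\|^2 .
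\]
Each $\beta_{j\gamma}$ is supported in a slab of width $\delta/(2\sqrt d)$, so one of these shifts has support disjoint from that of $\beta_{j\gamma}$. Hence $\|\psi_{j\gamma}\|\ge\|\beta_{j\gamma}\|$, and $\|\psi_{j\gamma}\|^2\asymp v$.

We claim that every finitely supported $f$ satisfies
\begin{equation}\label{eq:bessel}
\E_{o_j}\sum_\gamma\ip f{\beta_{j\gamma}}^2\lesssim Gv^2L^{-d}\|f\|^2 .
\end{equation}
Applying this to $\cA^*f$ gives the same bound for $\psi_{j\gamma}$. To prove it, extend the average over $o_j$ to a sum over the whole lattice and use Parseval's identity. It then suffices to show that, for all $y$,
\begin{equation}\label{eq:symbol}
\sum_\gamma\Big|\frac1n\sum_x\beta_\gamma(x/L)e^{-ix\cdot y}\Big|^2\lesssim Gv^2 .
\end{equation}
Each term is $O(v^2)$, which settles $r=1$.

For $r=2$, the bumps point in different directions, and so occupy different frequencies. Put $\varrho=w|y|$, and let $\vartheta_\gamma$ be the angle between $y$ and $p_\gamma$. The Fourier transform of $\Psi$ obeys $|\hat\Psi(y)|\lesssim|y_1|^d(1+|y|)^{-3d-1}$. Therefore
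\[
|\hat\beta_\gamma(y)|\lesssim w^{(d+1)/2}\varrho^d(1+\varrho)^{-2d-1}\big(1+\varrho\sin\vartheta_\gamma/\sqrt w\big)^{-d}.
\]
At most $C(1+\lambda)^{d-1}$ indices have $\sin\vartheta_\gamma\le\lambda\sqrt w$. Summing over dyadic ranges of $\lambda$, the squares of the last factor add up to $O((1+1/\varrho)^{d-1})$. It follows that
\[
\Big(\sum_\gamma|\hat\beta_\gamma(y)|^2\Big)^{1/2}\lesssim w^{(d+1)/2}(1+w|y|)^{-d-1}.
\]
By Poisson summation and Minkowski's inequality, the square root of the left side of \eqref{eq:symbol} is at most
\[
Cv\sum_{l\in\mathbb Z^d}(1+\delta|y+2\pi Nl|)^{-d-1}\lesssim v .
\]
This proves \eqref{eq:bessel}.

\emph{Step 4: A reference posterior.} Fix one model and one noise vector $\xi$. Call $\theta$ \emph{good} if the posterior at $U_\theta+\xi$ respects the shape and its mean is within $\varepsilon$ of $U_\theta$ in $\|\cdot\|_\circ$. We will prove that
\begin{equation}\label{eq:rare}
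\Pr\nolimits_\theta(\theta\text{ is good})\le2e^{-cB}.
\end{equation}
Fewer than $B/3$ blocks are flat with probability at most $e^{-cB}$. We may therefore assume that some good $\theta'$ has at least $B/3$ flat blocks. Fix it, and let $P_0$ and $m_0$ be its posterior and posterior mean. Let $e_0$ be the centered version of $m_0-U_{\theta'}$. Since $\|e_0\|\le\varepsilon$, at least $B/6$ of these flat blocks satisfy $\|e_0\mathbf 1_{E_j}\|^2\le6\varepsilon^2/B$. Call them \emph{reference blocks}.

For a reference block, put $\zeta_j(x)=\zeta((x-x_j)/L)$. On its support, $\cA U_{\theta'}=0$, and $\cA m_0\ge0$ by Lemma~\ref{le:positive}. Since $|\cA^*\zeta_j|\lesssim w^r$,
\[
\ip{\cA m_0}{\mathbf 1_{D_j}}\le\ip{e_0}{\cA^*\zeta_j}\lesssim uL^d,\qquad u:=\varepsilon_0\eta\,w^{r+1/2}.
\]
For a large constant $\Lambda$, let $\chi$ be the indicator of the points of these sets $D_j$ where $\cA m_0\le\Lambda u$. The rest of each such $D_j$ has measure $O(L^d/\Lambda)$. Averaging over translations gives
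\[
\E_{o_j}\sum_\gamma\|(1-\chi)\psi_{j\gamma}\|^2\le\frac C\Lambda\sum_\gamma\|\psi_{j\gamma}\|^2 .
\]
Fix $\Lambda$ with $C/\Lambda\le1/8$. For $X_0\sim P_0$, Lemma~\ref{le:positive} gives $\E\|\chi\mathbf 1_{D_j}\cA X_0\|^2\lesssim u^2L^d$. By \eqref{eq:bessel} and Markov's inequality, each of the bounds
\begin{equation}\label{eq:usable}
\sum_\gamma\|\chi\psi_{j\gamma}\|^2\ge cHv,\qquad
\E_{X_0}\sum_\gamma\ip{\cA X_0}{\chi\psi_{j\gamma}}^2\le CGv^2u^2
\end{equation}
holds with probability at least $3/4$ over $o_j$.

Now draw $\theta$. Call a reference block \emph{usable} if it is sharp in $\theta$ and satisfies \eqref{eq:usable}. These events are independent, have probability at least $1/4$, and do not involve the signs. Except with probability $e^{-cB}$, at least $B/48$ blocks are usable.

\emph{Step 5: Counting good costs.} Put $t=(u/\eta)\sqrt{G/H}\le1$. Let $\bar U$ be $U_\theta$ with all signs replaced by zero. From now on, sums run over usable blocks and their bumps. For a constant $\lambda>0$, define
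\[
V_{j\gamma}(f)=\frac{\ip{\cA(f-(1-t)m_0-t\bar U)}{\chi\psi_{j\gamma}}}{t\eta v},\qquad
\Phi_\theta(f)=\sum\Big(\lambda\sigma_{j\gamma}V_{j\gamma}(f)-\frac{\lambda^2}2V_{j\gamma}(f)^2\Big).
\]
The functions $V_{j\gamma}$ do not depend on the signs. The inequality $\cosh y\le e^{y^2/2}$ therefore gives
\begin{equation}\label{eq:mgf}
\E_\theta\,\E_{P_0}e^{\Phi_\theta}\le1 .
\end{equation}

Suppose that $\theta$ is good and has at least $B/48$ usable blocks. Let $P_1$, $m_1$, and $e_1$ be its posterior, posterior mean, and centered error. Take $X_t$ from Lemma~\ref{le:transport}, with $h=U_\theta-U_{\theta'}$. Since the supports of the $\psi_{j\gamma}$ are disjoint,
\[
\E V_{j\gamma}(X_t)=\sigma_{j\gamma}\frac{\|\chi\psi_{j\gamma}\|^2}v+\frac{\ip{\cA e_1}{\chi\psi_{j\gamma}}}{\eta v}.
\]
By \eqref{eq:usable} and the Cauchy--Schwarz inequality, for small $\varepsilon_0$,
\begin{equation}\label{eq:first}
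\sum\sigma_{j\gamma}\E V_{j\gamma}(X_t)\ge cBH-\frac{C\varepsilon\sqrt{BHv}}{\eta v}=(c-C\varepsilon_0)BH\ge c_1BH .
\end{equation}
For the second moment, write
\[
V_{j\gamma}(X_t)=(1-t)\frac{\ip{\cA(X_0-m_0)}{\chi\psi_{j\gamma}}}{t\eta v}+\frac{\ip{\cA(X_1-\bar U)}{\chi\psi_{j\gamma}}}{\eta v}.
\]
By \eqref{eq:usable} and the choice of $t$, the expected squares of the first terms add up to $O(BH)$. For the second terms, Lemma~\ref{le:positive} and $|\cA U_\theta|,|\cA\bar U|\lesssim\eta$ give
\[
\E\big(\cA(X_1-\bar U)(x)\big)^2\lesssim\eta^2+(\cA e_1(x))^2 .
\]
Applying Cauchy--Schwarz on each support bounds their total by $C(\eta^2BHv+\varepsilon^2)/(\eta^2v)$. Thus
\begin{equation}\label{eq:second}
\sum\E V_{j\gamma}(X_t)^2\le C_1BH .
\end{equation}
The constants $c_1,C_1$ do not depend on $\varepsilon_0$ once it is small. Take $\lambda=c_1/C_1$ and $c_2=c_1^2/(4C_1)$. Then \eqref{eq:first} and \eqref{eq:second} give $\E\Phi_\theta(X_t)\ge2c_2BH$.

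On the other hand, $\|m_1-m_0-h\|_\circ\le2\varepsilon$, and \eqref{eq:diam} gives $t\|h\|\lesssim\varepsilon w\sqrt{G/H}$. By Lemma~\ref{le:transport} and \eqref{eq:balance},
\[
\KL(Q_t\|P_0)\lesssim\nu\varepsilon^2w\sqrt{G/H}\lesssim\varepsilon_0^2BH .
\]
Fix $\varepsilon_0$ so that this is at most $c_2BH$. The variational formula for relative entropy now yields
\[
\log\E_{P_0}e^{\Phi_\theta}\ge\E\Phi_\theta(X_t)-\KL(Q_t\|P_0)\ge c_2BH .
\]
By \eqref{eq:mgf} and Markov's inequality, the set of such $\theta$ has probability at most $e^{-c_2BH}$. This proves \eqref{eq:rare}.

Finally, for every $\xi$, the probability that $\theta$ is good for some model is at most $2Ke^{-cB}\le e^{-b}$, because $B/b$ is large. By Fubini's theorem, some fixed $\theta$ obeys the same bound over $\xi$. Take $U=U_\theta$. \hfill$\blacksquare$

\subsubsection{Proof for Theorem~\ref{th:sharp}}

\emph{Lower bounds.} Whenever Theorem~\ref{th:lower} applies, it gives $\cR_r\gtrsim\rho_r$. In (a) and (b), the minimax bounds of Section II suffice unless $\rho_r$ exceeds them by a large constant factor. In (b), that is the hypothesis of Theorem~\ref{th:lower}. In (a), it says that $\nu^3b$ is at most a small multiple of $n^{16/5}$, which implies \eqref{eq:range} because $\nu\ge n$.

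For (c), apply Theorem~\ref{th:lower} with $b'=\lambda n^{d/(d+4)}$ in place of $b$. For small $\lambda$ and large $n$, \eqref{eq:range} holds. If $b\le b'$, the risk is at least $c\lambda^{-4/(d(3d+13))}n^{-4/(d+4)}$. This exceeds $An^{-4/(d+4)}$ when $\lambda$ is small enough. The finitely many remaining $n$ are covered by decreasing $c_{A,d}$.

\emph{A selection rule.} Take all $s_k=s$, and select the model that minimizes $\|z-m_k\|$. Suppose all posterior means lie in a set $\cS$, and put
\[
\Gamma(\cS)=\E\sup_{f\in\cS}\Big[2\ip\xi{f-U}-\tfrac12\|f-U\|^2\Big].
\]
The identity $\|z-f\|^2-\|\xi\|^2=\|f-U\|^2-2\ip\xi{f-U}$ gives
\begin{equation}\label{eq:select}
\tfrac12\E\|\hat U-U\|^2\le\Gamma(\cS)+\min_k\E\big[\|z-m_k\|^2-\|\xi\|^2\big].
\end{equation}

\emph{Part (c).} Use point masses on an $n^{-2/(d+4)}$-net $\cS$ of $\cU_2$ with $\log\#\cS\lesssim n^{d/(d+4)}$. Each bracket $Y$ in the definition of $\Gamma$ satisfies $\E e^{nY/4}=1$. So $\Gamma(\cS)\le4n^{-1}\log\#\cS$, and \eqref{eq:select} proves the claim.

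\emph{Conditioned GPs.} Given a linear space $\mathcal V$ of dimension at most $D$, let $\cK=\mathcal V\cap\cU_r$. Take the Gaussian density proportional to $e^{-\|f\|^2/2}$ on the span of $\cK$, and condition it on $\cK$. The posterior density on $\cK$ is proportional to $e^{-W}$, where $W(f)=(\nu\|z-f\|^2+\|f\|^2)/2$. Rescaling about the minimizer of $W$ and using convexity gives, for $\lambda\ge1$,
\[
\lambda^D\int_\cK e^{-\lambda(W-\min W)}\ge\int_\cK e^{-(W-\min W)}.
\]
Differentiating at $\lambda=1$ shows that the posterior expectation of $W$ is at most $\min W+D$. By Jensen's inequality, the posterior mean $m$ satisfies $\|z-m\|^2\le\|z-g\|^2+(2D+1)/\nu$ for all $g\in\cK$. For a family of such spaces, \eqref{eq:select} gives
\begin{equation}\label{eq:oracle}
\E\|\hat U-U\|^2\lesssim\Gamma(\cU_r)+\|g-U\|^2+D/\nu
\end{equation}
for every $g\in\cU_r$ that lies in one of them.

\emph{Part (a).} Put $\varrho=n^{-2/5}$, and let $Z$ be the supremum of $\ip\xi{f-U}$ over $f\in\cU_2$ with $\|f-U\|\le\varrho$. The entropy integral gives $\E Z\lesssim\varrho^{3/4}/\sqrt n=\varrho^2$, and the Gaussian Poincar\'e inequality gives $\operatorname{Var}Z\le\varrho^2/n$. By convexity of $\cU_2$, we have $\ip\xi{f-U}\le Z\max(1,\|f-U\|/\varrho)$ on all of $\cU_2$. Hence $\Gamma(\cU_2)\le\E[2Z+2Z^2/\varrho^2]\lesssim n^{-4/5}$.

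Let $J=\min(1+\lfloor\log_8K\rfloor,\lfloor\nu^{1/5}\rfloor)$ and $\kappa=\lceil(\nu/J^5)^{1/4}\rceil$. Divide $[0,1]$ into $J$ equal cells. For positive integers $k_1,\dots,k_J$ with sum $3J$, divide cell $j$ into $\kappa k_j$ pieces of length $\ell_j=1/(J\kappa k_j)$, and take the continuous piecewise linear functions. This gives $\binom{3J-1}{J-1}\le8^{J-1}\le K$ spaces, with $D=3J\kappa+1$.

Let $\mu_j$ be the increase of $U'$ inside cell $j$. Since $\sum\mu_j\le2$, one of the spaces has $k_j\ge J\mu_j$ for all $j$. The interpolant $g$ of $U$ in that space belongs to $\cU_2$. On each piece, its error is at most the length times the increase of $U'$. Therefore
\[
\|g-U\|^2\le\sum_j(\mu_j\ell_j)^2(\ell_j+1/n)\le J^{-4}\kappa^{-3}+1/n .
\]
Now \eqref{eq:oracle} bounds the risk by $C(n^{-4/5}+\nu^{-3/4}J^{-1/4})$, which proves (a).

\emph{Part (b).} An \emph{upper set} is a subset of $\cG$ with nondecreasing indicator. It cuts at most one dyadic cube of side $2^{-j}$ along each diagonal in the direction $(1,\dots,1)$. So it cuts at most $d2^{j(d-1)}$ such cubes, of total measure at most $d2^{-j}$.

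For an upper set $S$, let $S_j$ be the union of the dyadic cubes of side $2^{-j}$ contained in $S$. The set $S_{j+1}\setminus S_j$ has measure at most $d2^{-j}$, and has at most $(N+1)^{2^{(j+1)(d-1)}}$ possible values. For $f\in\cU_1$, the function $(f+1)/2$ is an average of indicators of upper sets. The Gaussian maximal inequality therefore gives
\[
\Gamma(\cU_1)\lesssim\sum_{j=0}^{\log_2N}\sqrt{2^{j(d-2)}\log n/n}\lesssim n^{-1/d}\log^{3/2}n .
\]

Fix an integer $J\ge0$ and a power of two $\kappa\ge1$ with $2^J\kappa\le N$. Put $\lambda_j=2^{j-J}$, and let $\lfloor\cdot\rfloor_j$ denote rounding down to a multiple of $\lambda_j$. Let $U_j(x)$ be the minimum of $U$ on the dyadic cube of side $2^{-j}/\kappa$ that contains $x$. Define
\[
g=\max\{U_0,\lfloor U_1\rfloor_1,\dots,\lfloor U_J\rfloor_J\}.
\]
Every term is nondecreasing and $-1\le g\le U$, so $g\in\cU_1$. If $U(x)-g(x)\ge\lambda_j$ with $1\le j\le J$, then $\lfloor U\rfloor_j$ is not constant on the cube defining $U_j(x)$. Such points have measure $O(2^{-j}/(\kappa\lambda_j))$. Also $\ip{U-U_0}1\le2d/\kappa$ and $U-g\le\lambda_{J+1}$. Hence
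\[
\|U-g\|^2\lesssim\frac{\lambda_1}\kappa+\sum_{j=1}^J\lambda_{j+1}^2\frac{2^{-j}}{\kappa\lambda_j}\lesssim\frac{(J+1)2^{-J}}\kappa .
\]

Starting from the unit cube, split a cube of side $2^{-j}$, $j<J$, whenever $\lfloor U\rfloor_{j+1}$ is not constant on it. At each level, at most $C2^{j(d-1)}/\lambda_{j+1}\lesssim2^{J(d-1)}$ cubes are split. Then divide every leaf into $\kappa^d$ equal cubes. On a leaf of level $j$, the terms of $g$ with index above $j$ are constant. So $g$ is constant on each final cube.

A tree is encoded by one bit per node. Thus $g$ lies in one of at most $\exp(CJ2^{J(d-1)})$ fixed spaces, each with $D\lesssim(J+1)2^{J(d-1)}\kappa^d$. Take the largest $J\le\log_2N$ for which this count is at most $K$. Then either $2^J=N$ or $2^{J(d-1)}\gtrsim b/\log n$. Choose $\kappa\asymp\min\{(\nu2^{-Jd})^{1/(d+1)},N2^{-J}\}$, noting that both terms are at least one. This gives
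\[
\|g-U\|^2+D/\nu\lesssim(J+1)\big[(\nu2^J)^{-1/(d+1)}+1/N\big],
\]
and \eqref{eq:oracle} proves (b). \hfill$\blacksquare$

\subsubsection{Proof for Theorem~\ref{th:plain}}

\emph{Affine estimators.} Use the convex construction above with one sharp block, a constant $L$, and $w\asymp n^{-1/(d+3)}$. Then $N\delta$ is large, so Step 3 applies. Let $Z$ be the centered version of $\eta\sum_\gamma\sigma_\gamma\beta_{1\gamma}$, and let $\lambda_i$ be the eigenvalues of its second-moment operator. The bumps occupy measure $O(w)$, so centering changes the norm by at most a constant factor, and $\sum\lambda_i\asymp\eta^2Hv\asymp w^3$. By \eqref{eq:bessel}, $\max\lambda_i\lesssim\eta^2v^2\asymp1/n$.

Let $M$ be the linear part of the estimator followed by centering. Pair each $\sigma$ with $-\sigma$. The average risk is then at least
\[
\E\|(M-I)Z\|^2+\frac{\operatorname{tr}M^\top M}n\ge\sum_i\frac{\lambda_i}{1+n\lambda_i}\gtrsim n^{-3/(d+3)},
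\]
where the middle expression is the minimum over $M$.

\emph{The prior.} Define $\varepsilon$ by $\varepsilon^{(d+8)/4}=N^2/\sqrt n$, so that $\varepsilon^2=n^{-4(d-4)/(d(d+8))}$. Let $\cK$ be the convex hull of a maximal $\varepsilon$-separated subset of $\cU_2$, translated by $\varepsilon|x|^2$. Since $d>4$, the entropy integral for this finite subset gives
\[
\Omega:=\E\sup_{f\in\cK}\ip\xi f\lesssim\varepsilon^{1-d/4}/\sqrt n .
\]
Put $\tau=\varepsilon/(2N^2)\le\varepsilon^2$ and $\cS=\cK+[-\tau,\tau]^n$. At each grid point, a member of $\cK$ has a supporting plane that lies at least $2\tau$ below it at all other grid points. So each member of $\cS$ has a supporting plane at every grid point, and $\cS\subset\cC_2$.

Let $\varsigma=\tau/(2\sqrt{\log n})$. Give $\Pi$ the log-concave density proportional to
\[
\exp\big(-\operatorname{dist}(f,\cK)^2/(2\varsigma^2)\big)\mathbf 1_\cS(f),
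\]
where $\operatorname{dist}$ is the unnormalized Euclidean distance in $\R^n$. McMullen's inequality for the Wills functional \cite{vitale} states that, for a compact convex $\cK'\subset\R^n$,
\[
(2\pi)^{-n/2}\int e^{-\operatorname{dist}(y,\cK')^2/2}\,dy\le\exp\Big(\E\sup_{y\in\cK'}\xi^\top y\Big).
\]
The normalizing constant of $\Pi$ is therefore at most $(2\pi\varsigma^2)^{n/2}e^{n\Omega/\varsigma}$.

Choose $g\in\cK$ with $\|g-U\|\lesssim\varepsilon$. Let $Q$ be the law $\mathcal N(g,\varsigma^2I)$ conditioned on $g+[-\tau,\tau]^n$, an event of probability at least $1/2$. Then $dQ/d\Pi\le2e^{n\Omega/\varsigma}$. The posterior minimizes $\int\|z-f\|^2dQ'+2\KL(Q'\|\Pi)/n$ over all laws $Q'$. By Jensen's inequality, its mean $m$ satisfies
\[
\E\big[\|z-m\|^2-\|\xi\|^2\big]\lesssim\varepsilon^2+\Omega/\varsigma+1/n\lesssim\varepsilon^2\sqrt{\log n}.
\]
Also $\Gamma(\cS)\le2(\Omega+\tau)\lesssim\varepsilon^2$, so \eqref{eq:select} gives the stated risk. Finally, $4(d-4)/(d(d+8))>3/(d+3)$ is equivalent to $d^2-28d-48>0$, which holds for $d\ge30$. \hfill$\blacksquare$

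\section{Conclusions}

We studied tuned shape-constrained GPs for ratings on a grid. With the true noise variance and priors supported on convex functions, optimal worst-case accuracy requires hyperparameters as long, in order of magnitude, as a description of the cost. This holds in every dimension and for every kernel and selection rule. For scalar convex costs, and up to logarithms for multi-dimensional monotone costs, we found how the error falls with more bits or a smaller working variance. Two questions remain open: the exact convex rate below the threshold when $d\ge2$, and the corresponding limits when the controller chooses where ratings are collected.

\end{document}
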